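# Minimax limits of SVD ranking and synchronization: phase transitions at one third and one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of scores $r\in[0,M]^n$ from a random subset of their pairwise differences, each of which is exact with probability $\eta$ and is otherwise an outlier. The analysis of the algorithm SVD-RS by d'Aspremont, Cucuringu and Tyagi needs only that the outliers are independent, bounded and centered. We determine the minimax $\ell_2$ and $\ell_\infty$ rates under these hypotheses, for $\eta$ bounded away from $1/3$ and $1/2$. Below $1/3$, SVD-RS is optimal in $\ell_2$, and its signal condition is necessary for every estimator. Between $1/3$ and $1/2$, exact recovery is still impossible, but the optimal $\ell_2$ error drops by the square root of the average degree, and it is attained in polynomial time. When the scores are a permutation of $1,\dots,n$, the threshold for exact ranking is $2/5$.

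**Keywords:** ranking, synchronization, minimax lower bounds, outliers, singular value decomposition, phase transitions.

## 1 Introduction

Let $r\in[0,M]^n$ hold the strengths of $n$ players, or the offsets of $n$ clocks. Each pair is measured with probability $p$. A measurement equals $r_i-r_j$ with probability $\eta$, and is an outlier otherwise. The algorithm SVD-RS of d'Aspremont, Cucuringu and Tyagi [1] estimates the centered score vector $r^c$ from two singular vectors of the measurement matrix. Its guarantees require
$$\|r^c\|_2\gtrsim \frac{M}{\eta\sqrt p}, \tag{1.1}$$
and the right-hand side is also the first term of its $\ell_2$ error bound.

The outliers in [1] are uniform on $[-M,M]$. However, SVD-RS is designed not to depend on their law, and its analysis uses only that they are independent, bounded and centered. We ask how far any estimator can improve on it under these hypotheses. The data carry two kinds of information.

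- *Averages.* A measurement has mean $\eta(r_i-r_j)$. This is what SVD-RS uses.
- *Coincidences.* Correct measurements agree exactly around cycles. When $\eta<1/2$, outliers can imitate such agreement.

One might expect coincidences to be useless in the worst case as soon as outliers are a majority. We show that they remain very useful down to $\eta=1/3$, and no further.

**Contributions.** Put $\sigma=M/(\eta\sqrt{pn})$.

- We prove matching lower and upper bounds on the minimax error (Theorems 1 and 2). All the upper bounds are attained in polynomial time.

| Inlier probability | $\ell_2$ error | $\ell_\infty$ error |
|---|---|---|
| $\eta<1/3$ | $\sigma\sqrt n$ | $\sigma\sqrt{\log n}$ |
| $1/3<\eta<1/2$ | $\sigma/\sqrt p$ | $\sigma\sqrt{\log(1+1/p)}$ |
| $\eta>1/2$ | $0$ | $0$ |

- Below $1/3$, SVD-RS is minimax optimal in $\ell_2$, and (1.1) cannot be weakened. Between $1/3$ and $1/2$, the algorithm itself loses a factor $\sqrt{pn}$ (Theorem 3).
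- For the running example of [1], in which the scores are $1,\dots,n$, we find the optimal maximum displacement of a ranking. It vanishes above $\eta=2/5$ (Theorem 4).

**Outline.** Section 2 reviews earlier work. Section 3 defines the model and explains the role of $1/3$. Section 4 states the theorems and Section 5 proves them, using lemmas proved in the Appendix. Section 6 lists open questions.

**Notation.** We write $e$ for the all-ones vector, $x^c=x-(e^Tx/n)e$, and $s_k(A)$ for the $k$th largest singular value of $A$. The point mass at $a$ is $\boldsymbol\delta_a$. We fix a margin $\varepsilon\in(0,1/100]$ and a failure probability $\delta\in(0,1)$. Positive constants $c,C$ depend only on these two numbers and may change from line to line. "W.h.p." means with probability at least $1-C/n$.

## 2 Related work

### 2.1 Synchronization literature

Random outliers in synchronization go back to Singer [5]. Chen, Suh and Goldsmith [6] give information-theoretic limits for finite groups with a known noise channel, and Romanov and Gavish [7] locate the spectral threshold for compact groups. Cycle consistency is exploited in [8], and truncated least squares on the real line is studied in [9]. We know of no earlier minimax result for a majority of outliers whose laws are unknown and vary from pair to pair.

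### 2.2 Ranking literature

The uniform outlier model for ranking appears in [3], and row sums are used for ranking in [4]. For scores $1,\dots,n$, the entrywise analysis of [1] needs about $n^{4/3}$ measurements. Zhong and Ling [2] reduce this to $\eta^{-2}n\log n$, and bound the maximum displacement by $C\sigma\sqrt{\log n}$ for uniform outliers. These two papers are the closest to ours. Both give upper bounds for spectral methods.

**Robust regression and unique games.** Exact recovery by $\ell_1$ minimization for $\eta>1/2$ is a familiar phenomenon (see, for example, [12]), and we include that range for completeness. A majority of outliers can be tolerated in regression when the noise has median zero or is independent of the covariates [10, 11]. Neither assumption holds here.

Our algorithm borrows three devices: the spectrum of a label-extended graph, from work on unique games [13]; a partition in the spirit of weak regularity [15]; and minimum distance selection [16]. Affine unique games with few satisfiable constraints are treated in [14], with running times that depend on a finite alphabet.

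## 3 Problem setup and main results

An *instance* consists of $r\in[0,M]^n$ and, for each $i<j$, a probability law $Q_{ij}$ on $[-M,M]$ with mean zero. The edge set $E$ is drawn from $G(n,p)$. Independently for each edge $ij$ with $i<j$, we observe
$$R_{ij}=\begin{cases} r_i-r_j & \text{with probability }\eta,\\ \text{a draw from }Q_{ij} & \text{with probability }1-\eta,\end{cases}\tag{3.1}$$
and we put $R_{ji}=-R_{ij}$. An edge is *correct* if $R_{ij}=r_i-r_j$. The matrix $H$ has entries $R_{ij}$ on edges and zeros elsewhere. Estimators know $n,p,\eta,M$, but not the laws $Q_{ij}$. The score guarantees of [1] likewise use the value of $\eta p$.

Throughout, we assume that
$$\eta^2pn\ge C_0\log n \tag{3.2}$$
for a sufficiently large $C_0=C_0(\varepsilon,\delta)$, with $n\ge2$. In particular, $n$ is large.

**Remark 1.** No positive lower bound is possible for uniform outliers alone. A cycle containing such an outlier almost surely has nonzero sum. Hence zero-sum cycles reveal $r^c$ once the correct edges form a 2-edge-connected graph (compare [7, Section 4]). The meaningful benchmark for a model-independent method is the class (3.1).

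### 3.1 Main idea: two ambiguous scores give three differences

Suppose that $r_i\in\{a_i,b_i\}$ and $r_j\in\{a_j,b_j\}$, with $a_i<b_i$ and $a_j<b_j$. Then
$$a_i-b_j<a_i-a_j<b_i-a_j. \tag{3.3}$$
To make both items ambiguous, the law of $R_{ij}$ must put mass $\eta$ on three distinct values. For $\eta<1/3$ this can be arranged for all pairs at once. For $\eta>1/3$ it is impossible. Measurements between ambiguous items are then informative, so only about $1/p$ items can stay ambiguous. The order of the real line matters here: on the circle, shifts by half a turn produce only two differences.

A counting argument shows the same jump. Let $X\subset\{x\in\mathbb R^n:x_1=0\}$, and suppose that each $x_i-x_j$ takes at most two values on $X$. Then each $(x_i-x_j)^2$ agrees on $X$ with an affine function. These squares span all quadratic forms in $x_2,\dots,x_n$, so every polynomial agrees on $X$ with an affine function. Thus $|X|\le n$. If three values are allowed, $X$ can have exponential size.

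### 3.2 Summary of main theoretical results

Define
$$D=\begin{cases} n & \text{if }\eta\le 1/3-\varepsilon\quad\text{(low range)},\\ 1/p & \text{if }1/3+\varepsilon\le\eta\le 1/2-\varepsilon\quad\text{(middle range)},\\ 0 & \text{if }\eta\ge 1/2+\varepsilon\quad\text{(high range)}.\end{cases}$$
The minimax errors have order $\sigma\sqrt D$ in $\ell_2$ and $\sigma\sqrt{\log(1+D)}$ in $\ell_\infty$. These are the rates for estimating $D$ numbers in Gaussian noise of size $\sigma$.

## 4 Theoretical results

### 4.1 Minimax rates for the scores

**Theorem 1 (Lower bounds).** *Let $\eta$ be in the low or middle range. Every estimator $\hat r$ satisfies*
$$\sup\mathbb P\big(\|\hat r-r^c\|_2\ge c\sigma\sqrt D\big)\ge\tfrac14,\qquad \sup\mathbb P\big(\|\hat r-r^c\|_\infty\ge c\sigma\sqrt{\log(1+D)}\big)\ge\tfrac14,$$
*where the suprema run over instances. If $M=n$ and $\eta\le2/5-\varepsilon$, they may be restricted to instances in which $r$ is a permutation of $(1,\dots,n)$.*

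**Theorem 2 (Upper bounds).** *In each of the three ranges there is a polynomial-time estimator such that, on every instance, with probability at least $1-\delta$,*
$$\|\hat r-r^c\|_2\le C\sigma\sqrt D\qquad\text{and}\qquad\|\hat r-r^c\|_\infty\le C\sigma\sqrt{\log(1+D)}.$$

Running time refers to exact real arithmetic, with SVDs and linear programs as primitives. In the middle range the exponent and the constants are large, and the estimator is not intended for practical use.

**Remark 2.** Apart from the statement on permutations, both theorems also hold for unbiased measurements $R_{ij}=r_i-r_j+\xi_{ij}\in[-M,M]$, with independent centered errors that vanish with probability at least $\eta$. In that model $\sigma=M/\sqrt{pn}$. In the upper bounds, omit the factors $1/\eta$ from all averages. In setting (I) of Lemma 1, take $h\le\varepsilon M/2$ and subtract $(1-\eta)\Delta/M$ from the number $u$ in its proof.

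### 4.2 Analysis of SVD-RS

Let $u_1=e/\sqrt n$, and let $\bar u_1$ be its projection on the span of the top two left singular vectors of $H$. SVD-RS takes a unit vector $\tilde u_2\perp\bar u_1$ in this span. The score estimate analyzed in [1] is $\tilde r=s_1(H)\tilde u_2/(\eta p\sqrt n)$, up to sign. We fix the sign by requiring $\tilde u_2^THe\ge0$.

**Theorem 3.**

1. *On every instance, $\|\tilde r-r^c\|_2\le C\sigma\sqrt n$ w.h.p.*
2. *If the outliers are uniform on $[-M,M]$, $\eta\le1/2$ and $\|r^c\|_2\ge C\sigma\sqrt n$, then $\|\pm\tilde r-r^c\|_2\ge c\sigma\sqrt n$ for both signs, w.h.p.*
3. *Let $\eta$ be in the low range, $n$ be even and $0<s\le\varepsilon M\sqrt n/2$. For every estimator $\hat u$ of unit norm, there is an instance with $\|r^c\|_2=s$ and*
$$\mathbb E\langle\hat u,r^c/s\rangle^2\le C\Big(\frac{\eta^2ps^2}{M^2}+\frac1n\Big).$$

Part 1 is a routine sharpening of [1, Theorem 4], whose second term it removes. Part 3 says that when (1.1) fails by a large factor, no estimator can guarantee an appreciable correlation with the scores.

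### 4.3 Recovering ranks

Following [1], the *maximum displacement* of a ranking is the maximum over $i$ of the number of items $j$ whose order relative to $i$ is wrong.

**Theorem 4.** *Let $M=n$, and let $r$ be an unknown permutation of $(1,\dots,n)$.*

1. *Let $\eta\le2/5-\varepsilon$ be in the low or middle range. Maximum displacement at most $C\sigma\sqrt{\log(1+D)}$ is achievable with probability at least $1-\delta$. On some instance, any given estimator has maximum displacement at least $c\sigma\sqrt{\log(1+D)}$ with probability at least $1/4$.*
2. *If $\eta\ge2/5+\varepsilon$, a polynomial-time estimator recovers $r$ exactly w.h.p.*

**Example 1.** In the setting of Theorem 4, take $p=1$ and $\eta=0.30$, $0.35$, $0.45$. The optimal $\ell_2$ errors have orders $n$, $\sqrt n$ and $0$, while SVD-RS has error of order $n$ in all three cases. The optimal maximum displacements have orders $\sqrt{n\log n}$, $\sqrt n$ and $0$.

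## 5 Proofs

### 5.1 Proof of Theorem 1

**Step 1: A family of exchanged scores.** Take a vector $r^0$ and $m$ disjoint *couples* of items, such that the two scores in each couple differ by $h>0$. For $\omega\in\{0,1\}^m$, obtain $r^\omega$ by exchanging the scores in couple $k$ whenever $\omega_k=1$. All these vectors have the same mean. We use two settings.

- (I) $r^0\in\{0,h\}^n$ and $h\le\varepsilon M$.
- (II) $M=n$, $\eta\le2/5-\varepsilon$, $r^0$ is a permutation, and all coupled scores are within $\varepsilon n/2$ of $n/2$.

**Lemma 1.** *In either setting, with $\eta$ in the low or middle range, there are instances with scores $r^\omega$ whose data laws satisfy*
$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le C\|\omega-\omega'\|_1\Big(\frac{h^2}{\sigma^2}+p(m-1)\mathbf 1_{\{\eta>1/3\}}\Big).$$

We take $m=\lceil c_1D\rceil$ for a small constant $c_1$, and either $h=c_1\sigma$ or $h=c_1\sigma\sqrt{\log(1+m)}$. By (3.2), $h\le\varepsilon M/8$. In setting (II) we round $h$ down to an integer, which loses at most a factor 2 because $\sigma\ge\sqrt n$. Cutting the central window into runs of $2h$ consecutive integers then supplies at least $\varepsilon n/4\ge m$ couples.

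**Step 2: The $\ell_2$ bound.** Let $h=c_1\sigma$. Neighboring laws have divergence at most $1/200$, hence total variation distance at most $1/20$. Draw $\omega$ uniformly, and let $\hat\omega$ index the centered vector of the family nearest to $\hat r$. Each bit of $\hat\omega$ is wrong with probability at least $19/40$. So with probability at least $3/10$, at least $m/4$ bits are wrong. On that event,
$$\|\hat r-r^c\|_2\ge\tfrac12\|r^{\hat\omega}-r^\omega\|_2\ge h\sqrt{m/8}.$$

**Step 3: The $\ell_\infty$ bound.** Let $h=c_1\sigma\sqrt{\log(1+m)}$, and keep the $m+1$ vectors $\omega$ with at most one nonzero entry. Their score vectors are $h$-separated in $\ell_\infty$, and $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le\log(1+m)/200$. For $m\ge2$, Fano's inequality shows that any test errs with average probability at least $1-1/200-\log2/\log3>1/4$. For $m=1$, use Pinsker's inequality as in Step 2. Finally, $\log(1+m)\ge c_1\log(1+D)$. ∎

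### 5.2 Proof of Theorem 2

**Step 1: The low and high ranges.** The row-sum estimator $\bar r=He/(\eta pn)$ has mean $r^c$, and each coordinate has variance at most $\sigma^2$. Bernstein's inequality gives
$$\|\bar r-r^c\|_\infty\le C\sigma\sqrt{\log n}\quad\text{w.h.p.}\tag{5.1}$$
Together with Markov's inequality for the $\ell_2$ error, this settles the low range. For the high range we use the following standard cut argument.

**Lemma 2.** *(a) Let $F\subset E$. If every cut contains more correct than incorrect edges of $F$, then the minimizers of $\sum_{ij\in F}|R_{ij}-x_i+x_j|$ are exactly the shifts of $r$.*

*(b) Let $\xi_{ij}\in[-1,1]$, $i<j$, be independent with $\mathbb E\xi_{ij}^2\le p$. Suppose that $\sum\mathbb E\xi_{ij}\ge cpnk$ across every cut whose smaller side has $k$ items. Then w.h.p. $\sum\xi_{ij}>0$ across every cut.*

Apply this with $F=E$, taking $\xi_{ij}=1$ on correct edges, $-1$ on incorrect edges and $0$ elsewhere. In the high range $\mathbb E\xi_{ij}\ge2\varepsilon p$, so recovery is exact.

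From now on $\eta$ is in the middle range. Split the items into three blocks $V_1,V_2,V_3$, each of size at least $n/4$. We estimate the scores on $V_2$ up to a shift, and then permute the roles of the blocks.

We also split edges into *batches*. Given rates $q_1,q_2,\dots$ with sum at most $p$, assign each edge independently to at most one batch, choosing batch $l$ with probability $p^{-1}q_l\prod_{l'<l}(1-q_{l'})$. A pair is *free* if it lies in no earlier batch. Conditionally on the earlier batches and their measurements, each free pair lies in batch $l$ independently with probability $q_l$, and its measurement has the law (3.1).

**Step 2: Short lists.** Steps 2–4 use only pairs inside $V_1$. There we write $V_1=[n]$ and shift $r$ so that $r_1=0$. We use five batches of rate $q=\gamma p$, and put $d=qn$. The small constant $\gamma$ is chosen after the constants in Lemmas 3–5, and before $C_0$. W.h.p. all degrees in these batches are at most $2d$, so that
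$$\text{each item has at most }10\gamma n\text{ non-free partners, counting itself.}\tag{5.2}$$
If this degree bound or a size bound below fails, the algorithm returns zero.

**Lemma 3.** *From two batches one can compute, in polynomial time, sets $\mathcal L_i\subset\mathbb R$ of size at most an absolute constant $L$, such that w.h.p. $r_i\in\mathcal L_i$ for every $i$.*

**Step 3: A block that is nearly right.** A *partial assignment* is a pair $(S,x)$ with $S\subset[n]$ and $x\in\mathbb R^S$. An item $i\in S$ is *wrong* if $x_i\ne r_i$.

**Lemma 4.** *From one more batch one can compute, in polynomial time, at most $C$ partial assignments. W.h.p. one of them has $|S|\ge cn$ and at most $\varepsilon^2|S|/10$ wrong items.*

**Step 4: Exact anchors.**

**Lemma 5.** *From such a partial assignment and two more batches, one can compute a set $A\subset S$ in polynomial time. W.h.p. $|A|\ge\varepsilon^2|S|$ and no item of $A$ is wrong.*

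We run Steps 4 and 5 for every output of Lemma 4, returning zero if a run cannot be completed. We analyze the run in which $r$ is known exactly on the set $A$ of *anchors*, with $|A|\ge cn$.

**Step 5: Peeling the ambiguous items.** Split $A$ into halves $A'$ and $A''$. For $i\in V_2$, call a number a *candidate* if it equals more than a third of the votes $R_{ij}+r_j$, where $j$ runs over the neighbors of $i$ in $A'$. There are at most two candidates. W.h.p., for every $i\in V_2$, the score $r_i$ is a candidate and $i$ has at least $m_0=cpn$ neighbors in $A''$. Condition on the votes and on the edge set between $V_2$ and $A''$, and assume this event.

Items with one candidate receive it as their estimate $\hat x_i$. The others, with candidates $a_i<b_i$, form the initial *pool*. Put
$$\bar\sigma^2=\frac{2M^2}{\eta^2m_0}\le C\sigma^2,\qquad g_i=\frac{b_i-a_i}{\bar\sigma},\qquad w_i=\min(1,g_i^2),\qquad w(U)=\sum_{i\in U}w_i.$$
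With $\tau=\varepsilon/64$ and a large constant $\Lambda_0$, define
$$\Lambda_k=\Lambda_0(1-\tau/8)^{-k},\qquad W_k=\Lambda_k/p,\qquad q_k=p\Lambda_k^{-1/4}.$$
Let $K\ge1$ be minimal with $W_K\ge n$. We may assume that $\sum_k\Lambda_k^{-1/4}\le1/4$. Also $K\le C\log(pn)\le m_0/4$.

The numbers $r_j+R_{ij}/\eta$, for neighbors $j\in A''$ of $i$, are independent and have mean $r_i$. Each lies in a fixed interval of length $2M/\eta$. For $1\le k\le K$, average disjoint groups of $\lceil m_0\Lambda_k^{-1/4}\rceil$ of them to get $y_{i,k}$. Average the rest to get $y_{i,0}$. The errors $y_{i,k}-r_i$ are independent and subgaussian, with variance proxy $\bar\sigma^2\Lambda_k^{1/4}$ for $k\ge1$ and $\bar\sigma^2$ for $k=0$.

To *round* $i$ is to remove it from the pool and give it the candidate nearest to $y_{i,0}$. Draw batches $E_K,\dots,E_1$ inside $V_2$, in this order, with rates $q_K,\dots,q_1$.

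> **Algorithm 1 (Peeling).** For $k=K,\dots,1$, perform the following round.
>
> 1. Round every pool item with $g_i^2>\sqrt{\Lambda_k}$. Let $U_k$ be the remaining pool.
> 2. Put $\bar z_j=(y_{j,k}-a_j)/(b_j-a_j)$. For $i\in U_k$, compute
> $$T_i^+=\frac1{q_kW_k}\sum_{j\in U_k:\,ij\in E_k}w_j(1-\bar z_j)\big(\mathbf 1_{\{R_{ij}=b_i-a_j\}}-\eta\big),$$
> $$T_i^-=\frac1{q_kW_k}\sum_{j\in U_k:\,ij\in E_k}w_j\,\bar z_j\big(\mathbf 1_{\{R_{ij}=a_i-b_j\}}-\eta\big).$$
> 3. Flag $i$ if $\min(T_i^+,T_i^-)<-\tau$. Remove each flagged item independently with probability $1/2$. A removed item gets $\hat x_i=a_i$ if $T_i^+<-\tau$, and $\hat x_i=b_i$ otherwise.
>
> Finally, round all remaining items.

The statistic $T_i^+$ tests the candidate $b_i$ against the items whose lower candidate is true. We do not know which items these are. The test is linear in their indicator, however, so the noisy unbiased estimate $1-\bar z_j$ can replace it.

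**Lemma 6.** *With probability at least $1-\delta/10$, on $V_2$,*
$$\|\hat x-r\|_2\le C\sigma/\sqrt p\qquad\text{and}\qquad\|\hat x-r\|_\infty\le C\sigma\sqrt{\log(3/p)}.$$

**Step 6: Putting it together.** On $\mathbb R^{V_2}$, consider the norm
$$N(x)=\max\Big(\sqrt p\,\|x\|_2,\ \frac{\|x\|_\infty}{\sqrt{\log(3/p)}}\Big)\le\|x\|_2.$$
Let $r'$ be the centered restriction of $r$ to $V_2$. Centering the outputs of Step 5 gives at most $C$ vectors, and one of them, $x^*$, satisfies $N(x^*-r')\le C\sigma$. For each two of these vectors $x,x'$, choose $v$ of dual norm at most 1 with $v^T(x-x')=N(x-x')$. Each such $v$ has $\|v\|_2\le1$.

Let $y$ be the centered version of $\big(\sum_{j\in V_3}H_{ij}/(\eta p|V_3|)\big)_{i\in V_2}$. It is independent of the vectors $v$, and each $v^T(y-r')$ has mean zero and variance at most $4\sigma^2$. Select the output $x$ that minimizes $\max_v|v^T(x-y)|$. By Chebyshev's inequality, except with probability $\delta/10$,
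$$N(x-x^*)\le2\max_v|v^T(x^*-y)|\le2N(x^*-r')+2\max_v|v^T(y-r')|\le C\sigma.$$

Finally, add to $x$ the average of $\bar r$ over $V_2$. This is an unbiased estimate of the average of $r^c$ there, with variance at most $\sigma^2/|V_2|$. Except with probability $\delta/10$, it adds at most $C\sigma$ to the error in either norm. A union bound over the three blocks completes the proof. ∎

### 5.3 Proof of Theorem 3

**Part 1.** Put $Z=H-\mathbb EH$, $\zeta=\|Z\|_2$ and $s_*=\eta p\sqrt n\|r^c\|_2$. By (A.1), $\zeta\le CM\sqrt{pn}$ w.h.p. If $\zeta\ge s_*/3$, then
$$\eta p\sqrt n\,\|\tilde r-r^c\|_2\le s_1(H)+s_*\le7\zeta.$$

Otherwise let $u_2=r^c/\|r^c\|_2$, so that $\mathbb EH=s_*(u_2u_1^T-u_1u_2^T)$. By Wedin's bound [1, Lemma 3], the sine of the largest angle between $\mathrm{span}\{u_1,u_2\}$ and the top singular plane of $H$ is at most $\vartheta=3\zeta/(2s_*)\le1/2$. Since $s_2(H)>s_3(H)$, that plane is a spectral subspace of $-H^2$, and so it is invariant under $H$. Skew-symmetry and our sign rule give
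$$\tilde u_2=H\bar u_1/\|H\bar u_1\|_2. \tag{5.3}$$
We have $u_2^TH\bar u_1\ge s_*(1-\vartheta^2)-\zeta>0$, and $\tilde u_2\perp u_1$. Hence $\langle\tilde u_2,u_2\rangle\ge\sqrt{1-\vartheta^2}$. Therefore $\|s_1(H)\tilde u_2-s_*u_2\|_2\le\zeta+\sqrt2\,\vartheta s_*\le4\zeta$, which proves the bound.

**Part 2.** Let $Y_i=\sum_jZ_{ij}$. Each $Z_{ij}$ with $i\neq j$ has variance at least $pM^2/6$, so $\mathbb E\|Zu_1\|_2^2\ge(n-1)pM^2/6$. Moreover $\mathrm{Var}(Y_i^2)\le C(pn)^2M^4$, and for $i\ne j$,
$$\mathrm{Cov}(Y_i^2,Y_j^2)=\mathrm{Var}(Z_{ij}^2)\le CpM^4.$$
Also $u_1^TZu_1=0$ and $\mathbb E(u_2^TZu_1)^2\le pM^2$. Let $\Pi$ project on the orthogonal complement of $\{u_1,u_2\}$. Chebyshev's inequality gives $\|\Pi Zu_1\|_2\ge M\sqrt{pn}/4$ w.h.p. By (5.3),
$$\eta p\sqrt n\,\|\Pi\tilde r\|_2\ge\|\Pi Z\bar u_1\|_2\ge M\sqrt{pn}/4-\zeta\vartheta\ge M\sqrt{pn}/8,$$
where the last step uses the lower bound on $\|r^c\|_2$. Since $\Pi r^c=0$, the claim follows.

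**Part 3.** Use setting (I) of Lemma 1 with $m=n/2$, $h=2s/\sqrt n$ and $\omega$ uniform. The mutual information $I$ between $\omega$ and the data is at most $Cnh^2/\sigma^2$. For a fixed unit vector $u$, the variable $\sqrt m\,\langle u,r^c/s\rangle$ is a Rademacher sum of variance at most 1. Thus $\mathbb E\exp(m\langle u,r^c/s\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality yields
$$\tfrac m4\,\mathbb E\langle\hat u,r^c/s\rangle^2\le I+\log\sqrt2.$$
Since $h^2/\sigma^2=4\eta^2ps^2/M^2$, some $\omega$ satisfies the stated bound. ∎

### 5.4 Proof of Theorem 4

**Part 1.** Ranking by $\hat r$ gives maximum displacement at most $4\|\hat r-r^c\|_\infty$. Conversely, the maximum displacement of a ranking is at least its largest error in the position of an item. Apply Theorems 1 and 2.

**Part 2.** Put $t=1/2-\varepsilon$, and let $\kappa>0$ be a small constant. By (3.2) and (5.1), $\|\bar r-r^c\|_\infty\le\kappa n$ w.h.p. We minimize the objective of Lemma 2 with
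$$F=\{ij\in E:\ |R_{ij}|\ge tn,\ |R_{ij}-\bar r_i+\bar r_j|\le2\kappa n\}.$$
On edges with $|R_{ij}|\ge tn$ and $|R_{ij}-r_i+r_j|\le4\kappa n$, let $\xi_{ij}=1$ if the edge is correct and $\xi_{ij}=-1$ if not. Let $\xi_{ij}=0$ on all other pairs. On the above event, the excess of correct over incorrect edges of $F$ across any cut is at least $\sum\xi_{ij}$. It remains to check the hypothesis of Lemma 2(b).

Call a pair *far* if $|r_i-r_j|\ge tn$. By Markov's inequality, a centered law on $[-n,n]$ puts mass at most $1/(1+t)$ on $[tn,n]$, and likewise on $[-n,-tn]$. So a far pair has
$$\mathbb E\xi_{ij}\ge p\Big(\eta-\frac{1-\eta}{1+t}\Big)\ge\varepsilon p.$$
Any other pair has $\xi_{ij}=0$ unless $|r_i-r_j|\ge(t-4\kappa)n$. Each item lies in at most $8\kappa n+2$ of these borderline pairs, and they have $\mathbb E\xi_{ij}\ge-p$.

Consider the groups of the $\ell=\lfloor\varepsilon n/2\rfloor$ highest and the $\ell$ lowest items. Every item is far from all members of one group, and the groups are far from each other. Take a cut whose smaller side has $k$ items. If one side contains at least a quarter of each group, then at least $k\ell/4$ far pairs cross. Otherwise the groups have three quarters of their members on opposite sides, and at least $\ell^2/2$ far pairs cross. In both cases at least $cnk$ far pairs cross, with $c$ independent of $\kappa$. The hypothesis follows for small $\kappa$. ∎

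## 6 Conclusion and future directions

Under the hypotheses that its analysis uses, SVD-RS cannot be improved in $\ell_2$ beyond constants when fewer than a third of the measurements are exact. Above one third, its error can be reduced by the square root of the average degree. Below one half, it cannot be reduced further.

Our constants degenerate at $\eta=1/3$, $2/5$ and $1/2$, and we have not determined the rates at these points. It would also be useful to have a practical algorithm for the middle range, and to know how much noise on the inliers the improvement can tolerate.

## References

1. A. d'Aspremont, M. Cucuringu, H. Tyagi. Ranking and synchronization from pairwise measurements via SVD. arXiv:1906.02746.
2. Z. S. Zhong, S. Ling. Improved theoretical guarantee for rank aggregation via spectral method. arXiv:2309.03808.
3. M. Cucuringu. Sync-Rank: robust ranking, constrained ranking and rank aggregation via eigenvector and semidefinite programming synchronization. arXiv:1504.01070.
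4. D. Gleich, L.-H. Lim. Rank aggregation via nuclear norm minimization. KDD, 2011.
5. A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.* 30, 2011.
6. Y. Chen, C. Suh, A. Goldsmith. Information recovery from pairwise measurements. arXiv:1504.01369.
7. E. Romanov, M. Gavish. The noise-sensitivity phase transition in spectral group synchronization over compact groups. arXiv:1803.03287.
8. G. Lerman, Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.
9. X. Huang, Z. Liang, C. Bajaj, Q. Huang. Translation synchronization via truncated least squares. NeurIPS, 2017.
10. T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
11. I. Diakonikolas, S. Karmalkar, J. Park, C. Tzamos. Distribution-independent regression for generalized linear models with oblivious corruptions. arXiv:2309.11657.
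12. I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. NeurIPS, 2021.
13. A. Kolla. Spectral algorithms for unique games. *Comput. Complexity* 20, 2011.
14. M. Bafna, D. Minzer. Solving unique games over globally hypercontractive graphs. arXiv:2304.07284.
15. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
16. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
17. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

## Appendix A: Concentration inequalities

Let $Z$ be a complex $n\times n$ matrix with zero diagonal, whose pairs $(Z_{ij},Z_{ji})$, $i<j$, are independent and centered. Suppose that $|Z_{ij}|\le2$, $\mathbb E|Z_{ij}|^2\le q$ and $qn\ge\log n$. Then, for an absolute constant $C$,
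$$\mathbb P\big(\|Z\|_2>C\sqrt{qn}\big)\le n^{-4}. \tag{A.1}$$
This is [17, Corollary 3.12 and Remark 3.13], applied to the symmetric dilations of the real and imaginary parts of the two triangles of $Z$.

We also use Bernstein's inequality. A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2bt/3))$. All w.h.p. statements about degrees and vote counts follow from this, (3.2) and a union bound.

## Appendix B: Proof of Lemma 1

For $i<j$, let $\mathcal D=\{r_i^\omega-r_j^\omega:\omega\in\{0,1\}^m\}$. This set has three elements if $i,j$ lie in different couples, and at most two otherwise. Let $b=1/8$ if $|\mathcal D|=3$ and $\eta>1/3$, and let $b=\eta$ in all other cases. Given $\omega$, put
$$\Delta=r_i^\omega-r_j^\omega,\qquad v=1-\eta-b(|\mathcal D|-1),\qquad u=\frac bM\sum_{a\in\mathcal D\setminus\{\Delta\}}a.$$
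Give $R_{ij}$ the law
$$\eta\boldsymbol\delta_\Delta+b\sum_{a\in\mathcal D\setminus\{\Delta\}}\boldsymbol\delta_a+\frac{v-u}2\boldsymbol\delta_M+\frac{v+u}2\boldsymbol\delta_{-M}.$$
The terms after the first have total mass $1-\eta$ and mean zero. They define a valid outlier law, because $v-|u|\ge\varepsilon$ in every case:

- If $|\mathcal D|=1$, then $u=0$ and $v\ge1/2$.
- If $|\mathcal D|=3$, then $|u|\le\varepsilon$ and $v\ge3\varepsilon$.
- If $|\mathcal D|=2$ in setting (I), then $|u|\le\varepsilon$ and $v\ge2\varepsilon$.
- If $|\mathcal D|=2$ in setting (II), then $v-|u|\ge1-2\eta-\eta(1+\varepsilon)/2\ge2\varepsilon$.

When $b=\eta$, changing $\omega$ changes only the last two weights, each by at most $\eta h/M$. Bounding KL by the $\chi^2$ divergence of the weight vectors gives at most $4\eta^2h^2/(\varepsilon M^2)$. In the remaining case all weights are at least $\varepsilon/2$, so the divergence is at most $\log(2/\varepsilon)$.

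A couple meets at most $2n$ pairs, of which $4(m-1)$ have $|\mathcal D|=3$. Each pair is observed with probability $p$. Summing over the pairs that meet a changed couple proves the lemma. ∎

## Appendix C: Proofs of lemmas from Section 5.2

### C.1 Proof of Lemma 2

(a) Moving from $r$ to $r+h$ increases the objective by at least $\sum_{ij\in F}\pm|h_i-h_j|$, with the plus sign on correct edges. This sum is the integral over $t$ of the excess of correct edges across the cut defined by $\{i:h_i>t\}$. It is positive unless $h$ is constant.

(b) By Bernstein's inequality, a given cut fails with probability at most $2\exp(-cpnk)$. There are at most $n^k$ cuts for each $k$. ∎

### C.2 Proof of Lemma 3

Let $t=\lceil2\log n/\log d\rceil$ and $\phi(s)=\mathbb P(\mathrm{Bin}(256t,s^2)\ge t)$. This is an even polynomial of degree at most $512t$. On $[-1,1]$, Markov's inequality and a union bound give
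$$0\le\phi(s)\le\min\{1,\ 256s^2,\ (768s^2)^t\}.$$
Also $\phi(s)\ge1/2$ on $[1/16,1]$, because a binomial with integer mean has that mean as a median.

For each edge $ij$ of the first batch and each $a\in\mathbb R$, join $(i,a)$ to $(j,a-R_{ij})$. Let $\mathcal A$ be the adjacency operator of this graph on $\ell^2([n]\times\mathbb R)$, divided by $2d$. It is self-adjoint, and has norm at most 1 on the event that all degrees are at most $2d$. The entry of $\phi(\mathcal A)$ at $((i,a),(j,a'))$ has the form $X_{ij}(a-a')$. The finitely supported functions $X_{ij}$ can be computed by listing walks of length at most $512t$ in the batch. This takes polynomial time, since $(2d)^t\le n^6$.

*The true differences have large total weight.* Let $f$ be $n^{-1/2}$ times the indicator of $\{(i,r_i):i\in[n]\}$. W.h.p. the batch has at least $nd/8$ correct edges, so $\langle f,\mathcal Af\rangle\ge1/8$. The spectral measure of $f$ then gives mass at least $1/16$ to $[1/16,1]$. Hence
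$$\sum_{i,j}X_{ij}(r_i-r_j)=n\langle f,\phi(\mathcal A)f\rangle\ge n/32. \tag{C.1}$$

*Few values have large weight.* For $\theta\in\mathbb R$, let $F_\theta$ be the Hermitian matrix with entries $\exp(\mathrm i\theta R_{ij})/(2d)$ on the batch and zeros elsewhere. Then $\phi(F_\theta)_{ij}=\sum_aX_{ij}(a)\exp(\mathrm i\theta a)$, so
$$\sum_{i,j,a}X_{ij}(a)^2=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\|\phi(F_\theta)\|_F^2\,d\theta.$$
We have $\|\mathbb EF_\theta\|_F^2\le1/4$. For each fixed $\theta$, (A.1) gives $\|F_\theta-\mathbb EF_\theta\|_2\le\lambda:=C/\sqrt d$, except with probability $n^{-4}$. By Weyl's inequality, each $s_k(F_\theta)$ is then at most $2\lambda$ or at most $2s_k(\mathbb EF_\theta)$. On the degree event it follows that
$$\|\phi(F_\theta)\|_F^2\le\sum_k\phi(s_k(F_\theta))\le256+n(3072\lambda^2)^t\le257,$$
because $3072\lambda^2\le d^{-1/2}$. On the degree event the left side is always at most $n$. Its expected excess over 257 on that event is therefore at most $n^{-3}$. Fatou's lemma and Markov's inequality now give, w.h.p.,
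$$\sum_{i,j,a}X_{ij}(a)^2\le258. \tag{C.2}$$

*Building the lists.* Define $\beta$ by $1/(4\beta)=258\cdot64^2$, and put $\mathcal L_{ij}=\{a:X_{ij}(a)\ge1/(64n)\}$. By (C.1), (C.2) and Cauchy–Schwarz, $r_i-r_j\in\mathcal L_{ij}$ for at least $4\beta n^2$ ordered pairs. By (C.2), the lists have total size at most $n^2/(4\beta)$.

Empty every list longer than $L_0=1/(8\beta^2)$. This affects at most $2\beta n^2$ pairs. So there are at least $\beta n$ *good* items $o$, meaning that $r_j-r_o\in\mathcal L_{jo}$ for at least $\beta n$ items $j$.

Let $\mathcal L'_{io}$ consist of the numbers $a$ such that $a-R_{ij}\in\mathcal L_{jo}$ for at least $\beta d/8$ edges $ij$ of the second batch. Its size is at most $L_1=16L_0/\beta$. If $o$ is good, then by (5.2) the expected count for $a=r_i-r_o$ is at least $\eta(\beta-10\gamma)d\ge\beta d/4$. So w.h.p. $r_i-r_o\in\mathcal L'_{io}$ for all $i$ and all good $o$.

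Finally, let $\mathcal L_i$ consist of the numbers that lie in the difference set $\mathcal L'_{io}-\mathcal L'_{1o}$ for at least $\beta n$ items $o$. It contains $r_i-r_1=r_i$, and has at most $L_1^2/\beta$ elements. ∎

### C.3 Proof of Lemma 4

Pad each list to exactly $L$ values $\ell_i^1<\dots<\ell_i^L$. Say that $i$ has *type* $a$ if $r_i=\ell_i^a$. Put $\nu=\varepsilon^3/(200L^2)$, and assume that $10\gamma\le\nu$. For $a,b\in[L]$, define
$$\hat P^{ab}_{ij}=q^{-1}\mathbf 1\{ij\text{ is in the third batch and }R_{ij}=\ell_i^a-\ell_j^b\}.$$
Let $P^{ab}$ be its mean given the earlier batches. Its entries lie in $[0,1]$, and $P^{ba}=(P^{ab})^T$. As in (3.3), for $a\ne b$ we have the entrywise bound
$$P^{ab}+P^{aa}+P^{ba}\le1. \tag{C.3}$$

By (A.1), w.h.p. $\|\hat P^{ab}-P^{ab}\|_2\le\nu n$ for all $a,b$. Since $\|P^{ab}\|_F\le n$, each $\hat P^{ab}$ has at most $\nu^{-2}$ singular values above $2\nu n$. Let $\Psi$ have orthonormal columns spanning all the corresponding right singular vectors. It has $m\le L^2/\nu^2$ columns, and for every vector $h$,
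$$\|P^{ab}h\|_2\le n\|\Psi^Th\|_2+3\nu n\|h\|_2. \tag{C.4}$$

At least $n/2$ rows of $\Psi$ have norm at most $\sqrt{2m/n}$. Using a grid, partition the corresponding items into at most $N_0=N_0(\varepsilon)$ *cells*, so that rows in one cell are within $\nu/\sqrt n$ of each other. For each cell $S$ and each $a$, output $(S,(\ell_i^a)_{i\in S})$.

For the analysis, take a maximal matching of pairs that lie in a common cell and have different types. Suppose that $s$ matched pairs have types $\{a,b\}$. Let $f$ and $f'$ be the indicator vectors of their endpoints of types $a$ and $b$. Then $\|\Psi^T(f-f')\|_2\le\nu s/\sqrt n\le\nu\sqrt s$, so (C.4) gives
$$|f^TP^{ab}(f-f')|\le6\nu ns.$$
By (5.2), both $f^TP^{aa}f$ and $f^TP^{ab}f'$ are at least $\eta s^2-\nu ns$. Hence $f^TP^{ab}f=f^TP^{ba}f\ge\eta s^2-7\nu ns$. Now (C.3) yields $3\eta s^2-15\nu ns\le s^2$, and so $s\le5\nu n/\varepsilon$.

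Thus at most $5L^2\nu n/\varepsilon=\varepsilon^2n/40$ items are matched. Cells of size at least $n/(4N_0)$ cover at least $n/4$ items, so in one of them at most a fraction $\varepsilon^2/10$ is matched. By maximality, the unmatched items of that cell all have the same type. ∎

### C.4 Proof of Lemma 5

Suppose that $|S|\ge cn$ and that at most a fraction $\varepsilon/10$ of $S$ is wrong. By (5.2), we may assume that each item has at most $\varepsilon|S|/10$ non-free partners. For $i\in S$, let $n_i$ count the edges $ij$ of the next batch with $j\in S$ and $R_{ij}>x_i-x_j$. Keep
$$S'=\{i\in S:\ n_i<(1/3+\varepsilon/2)q|S|\}.$$
If $r_i>x_i$, then $\mathbb En_i\ge\eta(1-\varepsilon/5)q|S|\ge(1/3+4\varepsilon/5)q|S|$. So w.h.p. no such item is kept.

The sum of the $n_i$ counts each batch edge inside $S$ with $R_{ij}\ne x_i-x_j$ exactly once. Its mean is at most
$$q|S|^2\big((1-\eta)/2+\varepsilon/10\big)\le q|S|^2(1/3-2\varepsilon/5).$$
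So w.h.p. it is at most $q|S|^2/3$, which implies $|S'|\ge\varepsilon|S|$.

The set from Lemma 4 has a wrong fraction of at most $\varepsilon^2/10$, so the wrong fraction in $S'$ is at most $\varepsilon/10$. Repeat the step on $S'$ with the last batch, now counting edges with $R_{ij}<x_i-x_j$. This removes all items with $r_i<x_i$. ∎

### C.5 Proof of Lemma 6

Put $z_i=\mathbf 1_{\{r_i=b_i\}}$. Let $\mathcal G_k$ be the event that the pool has weight at most $W_k$ when round $k$ begins, and let $\mathcal G_0$ be the event that it has weight at most $W_0$ after round 1. The event $\mathcal G_K$ always holds. Given the earlier rounds, the means of $T_i^\pm$ in round $k$ are
$$t_i^+=\frac1{W_k}\sum_{\substack{j\in U_k,\ z_j=0\\ ij\text{ free}}}w_j\big(\mathbb P(R_{ij}=b_i-a_j)-\eta\big),\qquad t_i^-=\frac1{W_k}\sum_{\substack{j\in U_k,\ z_j=1\\ ij\text{ free}}}w_j\big(\mathbb P(R_{ij}=a_i-b_j)-\eta\big),$$
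where the probabilities refer to (3.1). In particular,
$$z_i=1\ \Rightarrow\ t_i^+\ge0,\qquad z_i=0\ \Rightarrow\ t_i^-\ge0. \tag{C.5}$$
The constants in the next three claims do not depend on $\Lambda_0$.

**Claim 1.** *Given the earlier rounds, on $\mathcal G_k$, we have $\mathbb P(|T_i^\pm-t_i^\pm|\ge\tau)\le C\exp(-c\sqrt{\Lambda_k})$.*

*Proof.* Note that $q_kW_k=\Lambda_k^{3/4}$. First replace $\bar z_j$ by $z_j$ in the statistic. Before normalization, the summands are independent and bounded by 1, with total variance at most $q_kW_k$. So a deviation of $\tau/2$ has probability at most $2\exp(-c\Lambda_k^{3/4})$.

Similarly, except with probability $2\exp(-c\Lambda_k^{3/4})$, the $E_k$-neighbors of $i$ in $U_k$ have total weight at most $2q_kW_k$. The variables $w_j(\bar z_j-z_j)$ are independent of the batch and subgaussian, with proxy $w_j^2\Lambda_k^{1/4}/g_j^2\le w_j\Lambda_k^{1/4}$. Given such a batch and its measurements, the replacement therefore changes the statistic by a subgaussian variable with proxy $2\Lambda_k^{-1/2}$. ∎

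The pool depends on the earlier batches, so it could conceivably concentrate on pairs that have already been used. The coin tosses in Algorithm 1 prevent this.

**Claim 2.** *Let $S_k$ be the sum of $w_iw_j$ over the unordered pairs in $U_k$ that are not free in round $k$. Then $\mathbb P(\mathcal G_k,\ S_k>W_k^2/100)\le C\Lambda_k^{-1/4}$.*

*Proof.* Fix a record of which items left at which step before the tests of round $k$. This determines $U_k$. Fix distinct $i,j\in U_k$. Condition on all the $y$'s, and on the batch assignments and measurements of all other pairs.

Given also the data on $ij$, the probability of the record is a product over rounds and items. Changing $ij$ from a free pair to an edge of $E_l$, with $l>k$ and any measurement, affects only the factors of $i$ and $j$ in round $l$. Both items stayed in that round, so each of these factors is $1/2$ or $1$. The probability of the record thus grows by a factor of at most 4.

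The prior probability that $ij$ is free is at least $1/2$. By Bayes' rule, $\mathbb P(ij\in E_l\mid\text{record})\le8q_l$. On $\mathcal G_k$, this gives
$$\mathbb E[S_k\mid\text{record}]\le4W_k^2\sum_{l>k}q_l\le CW_k^2\Lambda_k^{-1/4}.$$
Markov's inequality completes the proof. ∎

**Claim 3.** *$\mathbb P(\mathcal G_k\setminus\mathcal G_{k-1})\le C\Lambda_k^{-1/4}$.*

*Proof.* Condition on the earlier rounds and assume $\mathcal G_k$. By Claim 2 we may assume that $S_k\le W_k^2/100$. We may also assume that $w(U_k)>W_{k-1}\ge W_k/2$. Then one of the two classes $\{z_i=0\}$ and $\{z_i=1\}$ in $U_k$ has weight at least $W_k/4$. The two cases are symmetric, so suppose that it is $B=\{i\in U_k:z_i=0\}$.

For distinct $i,j\in B$, the measurement $R_{ij}$ equals $a_i-a_j$ with probability at least $\eta$. By (3.3),
$$\mathbb P(R_{ij}=b_i-a_j)+\mathbb P(R_{ji}=b_j-a_i)-2\eta\le1-3\eta\le-3\varepsilon.$$
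The sum of $w_iw_j$ over free pairs in $B$ is at least $(w(B)^2-w(B))/2-S_k\ge W_k^2/64$, provided $\Lambda_0\ge100$. Hence
$$\sum_{i\in B}w_it_i^+\le-3\tau W_k.$$
Since $t_i^+\ge-1$ and $w(B)\le W_k$, the items with $t_i^+\le-2\tau$ have weight at least $\tau W_k$.

By Claim 1 and Markov's inequality, at least half of this weight is flagged, except with probability $C\exp(-c\sqrt{\Lambda_k})$. By Bernstein's inequality, at least a quarter of the flagged weight then leaves, except with probability $2\exp(-cW_k)$. The remaining weight is at most $(1-\tau/8)W_k=W_{k-1}$. ∎

Choose $\Lambda_0$ so large that $\mathcal G=\bigcap_k\mathcal G_k$ has probability at least $1-\delta/20$. For a small constant $\kappa\le1/16$, consider the loss
$$\Phi=\sum_{i\in V_2}\Big(\exp\big(\kappa(\hat x_i-r_i)^2/\bar\sigma^2\big)-1\Big).$$
A wrong choice for $i$ costs $\exp(\kappa g_i^2)-1$. Rounding errs with probability at most $\exp(-g_i^2/8)$, because $y_{i,0}$ is independent of the history of the pool. We bound the expected cost of each way of leaving.

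- On $\mathcal G_k$, at most $W_k$ items are rounded at the start of round $k$, since each has weight 1. Each has expected cost at most $\exp(-\sqrt{\Lambda_k}/16)$.
- An item of $U_k$ costs at most $w_i\exp(\kappa\sqrt{\Lambda_k})$. By (C.5) and Claim 1, on $\mathcal G_k$ the tests of round $k$ give it a wrong value with probability at most $C\exp(-c\sqrt{\Lambda_k})$.
- An item rounded at the end has expected cost at most $(\exp(\kappa g_i^2)-1)\exp(-g_i^2/8)\le w_i$.

For $\kappa$ small enough, it follows that
$$\mathbb E[\Phi\mathbf 1_{\mathcal G}]\le W_0+C\sum_{k\ge1}W_k\exp(-c\sqrt{\Lambda_k})\le C/p.$$
By Markov's inequality, $\Phi\le C/p$ with probability at least $1-\delta/10$. The lemma now follows from
$$\kappa\|\hat x-r\|_2^2\le\bar\sigma^2\Phi\qquad\text{and}\qquad\kappa\|\hat x-r\|_\infty^2\le\bar\sigma^2\log(1+\Phi).\qquad∎$$
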